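\documentclass[preprint]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\cert}[1]{\textnormal{\textsc{certainty}}(#1)}
\newcommand{\Path}{\textnormal{-\textsc{Path}}}
\newcommand{\Cycle}{\textnormal{-\textsc{Cycle}}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\PTIME}{\mathrm{PTIME}}
\newcommand{\FO}{\mathrm{FO}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Consistent Answers on Graphs via Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Afrati, Kolaitis, and Vasilakopoulos classified the constant-free Boolean conjunctive queries over one binary relation whose first attribute is the key. For each fixed query of this kind, the consistent answer can be computed in polynomial time, and it is first-order definable exactly when the query is equivalent, under the key, to a path or to a self-loop. We give a simpler proof of this theorem. Its main step is that some repair falsifies the cycle query of length $n$ if and only if every node starts a maximal walk that never returns to a node after a number of steps dividing $n$. The repair is obtained by keeping the first edge taken out of each node, and the condition on a walk can be checked by remembering $n$ nodes. The proof needs no strongly connected components, no rerouting of repairs, and no search for long simple cycles.
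\end{abstract}

\end{frontmatter}

\section{Introduction}

A database that violates its primary keys can be repaired by retaining one fact for each key value. Following Arenas, Bertossi, and Chomicki \cite{ABC}, one accepts a Boolean query $q$ as consistently true if it holds however these facts are chosen. For fixed $q$, the problem of deciding this is called $\cert{q}$.

If $q$ is a conjunctive query without self-joins, the complexity of $\cert{q}$ is given by the trichotomy of Koutris and Wijsen \cite{KW17}. With self-joins, classifications are known for special classes. Afrati, Kolaitis, and Vasilakopoulos \cite{AKV} dealt with all constant-free Boolean conjunctive queries over one binary relation whose first attribute is the key. They proved that $\cert{q}$ is then always in $\PTIME$. They also proved that it is $\FO$-rewritable precisely when the key makes $q$ equivalent to a path or to a self-loop, and that every other query reduces to a collection of cycles of length at least $2$. Later work covers path queries over several relations \cite{KOW21}, rooted tree queries and some extensions of them \cite{KOW23}, and two-atom queries \cite{PSS}. A single fixpoint algorithm is known to solve the tractable self-join-free and path cases \cite{FPSS}. We are not aware of a later proof of the whole theorem of \cite{AKV}, so we compare with the original one.

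The main work in \cite{AKV} concerns the query that asks for a closed walk of length $n$. The instance is split into strongly connected components. Four lemmas then control the cycles of a repair, two of them by rerouting edges so as to break unwanted cycles. Finally, each sink component is searched, by two different procedures, for long simple cycles and for short ones. Components and a test for long cycles also underlie the algorithm of Koutris and Suciu for self-join-free cycle queries \cite[Section 4.1]{KS}.

In this paper, we prove the full theorem (Theorem \ref{main-thm} below) without any of these steps. The idea is to drop the key constraint. We look at arbitrary walks, which may leave a node by a different edge on each visit, and forbid only a return after $d$ steps, where $d$ divides $n$. This restriction is local, so the existence of such walks can be decided by plain elimination. The key constraint is then restored by a single rule: \emph{keep the first edge taken out of each node}. Every cycle of the resulting repair is a segment of one of the walks, so there is nothing to correct afterwards.

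We also simplify the lower bound, which \cite{AKV} works out for cycles of length $2$ and $3$ and indicates for greater lengths. One graph, with edges $i\to i+1$ and $i\to i-n+1$, serves for every $n\geq 2$. The acyclic repairs that we need consist of all forward edges or of all backward edges, and the winning strategy in the Ehrenfeucht--Fra\"iss\'e game takes one paragraph. The basic theorem about that game is the only external result that we use.

Several ingredients are borrowed. The normal form in Section \ref{equiv-sec} and the use of two parallel chains in the lower bound come from \cite{AKV}. So does the recursive shape of the rewriting for paths, which goes back to Fuxman and Miller \cite{FM}. Halving an interval is a standard way to play the game \cite{Libkin}. The principle that good walks from all nodes can be merged into one choice of edges is known in game theory, as uniform memoryless determinacy of one-player first cycle games with a rotation-invariant winning condition; see Aminof and Rubin \cite[Theorem 1]{AR}. Our rule also resembles the first-entrance rule by which Aldous \cite{Aldous} and Broder \cite{Broder} extract a spanning tree from a walk.

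\section{Preliminaries}

Throughout, the schema has one binary relation symbol $R$, and its first attribute is the key. An \emph{instance} is a finite binary relation. We regard it as a directed graph whose nodes are the values that occur in it. A \emph{dead end} is a node with no outgoing edge. A \emph{walk} is a finite or infinite sequence $v_0,v_1,\ldots$ of nodes, each joined to the next by an edge. It is \emph{maximal} if it is infinite or stops at a dead end. A \emph{cycle} of a graph is always directed and simple; a self-loop is a cycle of length $1$.

An instance is \emph{consistent} if no node has two outgoing edges. We identify a consistent instance with the partial function $f$ whose edges are $v\to f(v)$. A \emph{repair} of an instance $D$ is a maximal consistent subset of $D$. Thus, a repair keeps exactly one outgoing edge at each node of $D$ that is not a dead end.

A \emph{query} will mean a Boolean conjunctive query without constants, that is, the existential closure of a nonempty conjunction of atoms $R(x,y)$. The atoms form a graph on the variables, and the query holds in $D$ if this graph has a homomorphism to $D$. Since homomorphisms compose, two queries whose graphs map homomorphically to each other are equivalent. Two queries are \emph{equivalent under the key constraint} if they agree on all consistent instances.

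The problem $\cert{q}$ asks whether all repairs of a given instance satisfy $q$. It does not change if $q$ is replaced by a query equivalent to it under the key constraint. It is \emph{$\FO$-rewritable} if some first-order sentence, called a \emph{rewriting}, holds in exactly its yes-instances.

\section{Equivalence of Queries under the Key Constraint}
\label{equiv-sec}

We first reduce all queries to paths and cycles.

\begin{definition}
Let $n\geq 1$.
\begin{itemize}
\item The \emph{path query} $n\Path$ is $\exists x_0\ldots x_n\,(R(x_0,x_1)\wedge\cdots\wedge R(x_{n-1},x_n))$. Note that $n$ counts atoms.
\item The \emph{cycle query} $n\Cycle$ is obtained from $n\Path$ by identifying $x_n$ with $x_0$.
\item A \emph{reduced collection of cycles} is a conjunction $n_1\Cycle\wedge\cdots\wedge n_k\Cycle$ on disjoint sets of variables, where $k\geq 1$ and $n_i$ does not divide $n_j$ for $i\neq j$.
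\end{itemize}
\end{definition}

A consistent instance $f$ satisfies $n\Cycle$ if and only if $f^n(v)=v$ for some $v$, that is, if and only if it has a cycle whose length divides $n$.

\begin{theorem}\label{normal-thm}
Under the key constraint, each query is equivalent to a path query or to a reduced collection of cycles.
\end{theorem}

\begin{proof}
As long as the query has atoms $R(x,y)$ and $R(x,z)$ with $y\neq z$, replace $z$ by $y$ everywhere. Each step removes a variable and preserves the truth value on consistent instances. In the end, the graph of the query is a partial function $f$ on a set $X$ of variables.

Suppose that $f$ has no cycle. Let $h(x)$ be the number of times that $f$ can be applied starting from $x$, and let $n$ be the maximum of $h$. Then $f$ contains a path with $n$ edges, and $x\mapsto x_{n-h(x)}$ is a homomorphism from $f$ to $n\Path$. So the query is equivalent to $n\Path$.

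Otherwise, extend $f$ to a total function $g$ by sending every dead end to a node on a cycle of $f$. This creates no new cycle. The map $g^{|X|}$ commutes with $g$ and takes all its values on cycles, so it is a homomorphism from $f$ to the union of the cycles of $f$. These cycles are disjoint, and the query is equivalent to their conjunction. Since $d\Cycle$ implies $n\Cycle$ when $d$ divides $n$, it suffices to retain one cycle of each length that is minimal under divisibility.
\end{proof}

\section{First-Order Rewritability}

A reduced collection that contains $1\Cycle$ contains nothing else. The next two theorems therefore cover all the queries produced by Theorem \ref{normal-thm}.

\begin{theorem}\label{fo-thm}
If $q$ is $1\Cycle$ or a path query, then $\cert{q}$ is $\FO$-rewritable.
\end{theorem}

\begin{proof}
A repair can avoid all self-loops unless some node has a self-loop as its only outgoing edge. Hence $\exists x\,(R(x,x)\wedge\forall y\,(R(x,y)\rightarrow y=x))$ is a rewriting for $1\Cycle$.

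For $n\Path$, let $\delta(v)$ be the least number of edges in a walk from $v$ to a dead end, or $\infty$ if there is no such walk. If $\delta(v)\geq n$ for some $v$, then every repair can be followed from $v$ for $n$ steps. If $\delta(v)<n$ for all $v$, keep at each node other than a dead end an edge that decreases $\delta$. This repair has no walk with $n$ edges. So a rewriting only has to say that $\delta(x)\geq n$ for some $x$. The sentence $\exists x\,\theta_n(x)$ does so, where
\[
\theta_0(x):=(x=x),\qquad
\theta_{k+1}(x):=\exists y\,R(x,y)\wedge\forall y\,(R(x,y)\rightarrow\theta_k(y)).\qedhere
\]
\end{proof}

For the lower bound, recall the $m$-round Ehrenfeucht--Fra\"iss\'e game on two graphs. In each round, the Spoiler picks a node of either graph and the Duplicator answers with a node of the other. The Duplicator wins if the chosen pairs form a partial isomorphism. If the Duplicator has a winning strategy, then the two graphs satisfy the same first-order sentences of quantifier rank at most $m$ \cite[Chapter 3]{Libkin}.

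\begin{theorem}\label{nonfo-thm}
If $q$ is a reduced collection of cycles, all of length at least $2$, then $\cert{q}$ is not $\FO$-rewritable.
\end{theorem}

\begin{proof}
Let $n$ be one of the lengths in $q$, let $m\geq 1$, and put $N=2^m n$. A \emph{band} has the nodes $1,\ldots,N$, the \emph{forward} edges $i\to i+1$ for $i<N$, and the \emph{backward} edges $i\to i-n+1$ for $i\geq n$.

Every repair of a band has a cycle of length $n$. Indeed, $N$ must keep its backward edge, and if $i$ is the least node that does so, then the repair contains $i\to i-n+1\to i-n+2\to\cdots\to i$.

To \emph{open} a band \emph{on the left}, delete the edges leaving $1,\ldots,n-1$. To open it \emph{on the right}, delete the edge leaving $N$. Since $N\geq 2n$, every node still lies on an edge, even if both sides are opened. An opened band has an acyclic repair: take its backward edges if it is open on the left, and its forward edges if it is open on the right.

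Form two instances from the disjoint union of two bands and of one cycle for each length in $q$ other than $n$.
\begin{itemize}
\item In $D_1$, open the first band on both sides and leave the second intact.
\item In $D_2$, open the first band on the left and the second on the right.
\end{itemize}
Every repair of $D_1$ contains the added cycles and a cycle of length $n$, so it satisfies $q$. Some repair of $D_2$ has no cycles but the added ones. Their lengths do not divide $n$, so this repair falsifies $q$. As $m$ is arbitrary, it remains to show that the Duplicator wins the $m$-round game on $D_1$ and $D_2$.

Give the node $i$ of either band the \emph{level} $i$, and give the nodes of the added cycles the level $0$. Then:
\begin{itemize}
\item[(a)] the identity is an isomorphism between the subgraphs of $D_1$ and $D_2$ induced on the levels below $N$;
\item[(b)] swapping the two bands is an isomorphism between the subgraphs induced on the levels $n,\ldots,N$;
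\item[(c)] the levels of adjacent nodes differ by less than $n$.
\end{itemize}
The Duplicator maintains an interval $[\ell,r]$, initially $[0,N]$. Let $c$ be its midpoint. If the Spoiler picks a node of level at most $c$, the Duplicator answers by the identity and sets $\ell:=c$. Otherwise, the Duplicator answers by the swap and sets $r:=c$. At all times, the pairs of the first kind have level at most $\ell$, and those of the second kind have level at least $r$. After $m$ rounds we have $r-\ell=n$, hence $\ell<N$ and $r\geq n$. By (a) and (b), the pairs of each kind form a partial isomorphism. Nodes from pairs of different kinds are distinct and, by (c), not adjacent. So the Duplicator wins.
\end{proof}

\section{Polynomial-Time Computability}

We now replace repairs by walks.

\begin{definition}
A walk $v_0,v_1,\ldots$ is \emph{$n$-free} if $v_i\neq v_j$ whenever $i<j$ and $j-i$ divides $n$.
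\end{definition}

For example, a walk is $2$-free if it uses no self-loop and never steps straight back. An $n$-free walk need not lie in any repair.

\begin{theorem}\label{walk-thm}
For every fixed $n\geq 1$, the following hold.
\begin{enumerate}
\item An instance $D$ has a repair that falsifies $n\Cycle$ if and only if every node of $D$ starts a maximal $n$-free walk in $D$.
\item $\cert{n\Cycle}$ is in $\PTIME$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $f$ be a repair that falsifies $n\Cycle$. For each node $v$, the walk $v,f(v),f^2(v),\ldots$ can stop only at a dead end of $D$, so it is maximal. It is $n$-free, because $f^d(u)=u$ with $d$ dividing $n$ would give $f^n(u)=u$.

Conversely, choose a maximal $n$-free walk from each node, and list these finitely many walks. Order the occurrences of nodes first by walk and then by position within the walk. Every node has a first occurrence. If $u$ is not a dead end, no walk stops at $u$, so we may put
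\[
f(u):=\mbox{the node that follows the first occurrence of $u$}.
\]
This defines a repair. Let $C$ be a cycle of $f$, of length $d$. Consider the earliest occurrence of any node of $C$, say at position $i$ of the walk $v_0,v_1,\ldots$. From there the walk goes once around $C$. Indeed, suppose that it has followed $C$ for $j$ steps, where $0\leq j<d$. Then $v_{i+j}$ differs from $v_i,\ldots,v_{i+j-1}$, and no node of $C$ occurs earlier than these. So this is the first occurrence of $v_{i+j}$, and the next node is $f(v_{i+j})$. It follows that $v_{i+d}=v_i$. The walk is $n$-free, so $d$ does not divide $n$. Hence $f$ falsifies $n\Cycle$.

(2) To extend an $n$-free walk, it is enough to know its last $n$ nodes. Call a sequence $(u_1,\ldots,u_k)$ of nodes with $1\leq k\leq n$ a \emph{state}, where $u_1$ stands for the most recent node. A \emph{move} from this state picks an edge $u_1\to w$ such that $w\neq u_d$ for every divisor $d\leq k$ of $n$. It leads to $(w,u_1,\ldots,u_k)$, with the last entry dropped if $k=n$. A state is \emph{final} if $u_1$ is a dead end. The maximal $n$-free walks from $v$ correspond to the sequences of moves from the state $(v)$ that are infinite or stop at a final state.

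Now delete, for as long as possible, a non-final state that has no move to an undeleted state. From a surviving state, one can keep moving through surviving states, forever or until a final state is reached. Conversely, all states on such a sequence of moves survive, since none of them can be the first to be deleted. By part (1), every repair satisfies $n\Cycle$ if and only if some state $(v)$ is deleted. If $D$ has $p$ nodes, there are at most $np^n$ states, so this takes polynomial time.
\end{proof}

\begin{remark}
Although we do not need it, the criterion of \cite{AKV} follows from part (1). All repairs satisfy $n\Cycle$ exactly when some sink strongly connected component, other than a dead end, has only cycles of length dividing $n$. A maximal walk from such a component stays in it forever, and its first repetition shows that it is not $n$-free. If there is no such component, each node has a shortest path to a dead end or to a cycle whose length does not divide $n$. Following that path, and in the second case circling forever, gives a maximal $n$-free walk.
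\end{remark}

The classification of Afrati, Kolaitis, and Vasilakopoulos is now immediate.

\begin{theorem}\label{main-thm}
Let $q$ be a constant-free Boolean conjunctive query over one binary relation whose first attribute is the key. Then $\cert{q}$ is in $\PTIME$, and $q$ falls under exactly one of these cases.
\begin{itemize}
\item Under the key constraint, $q$ is equivalent to $1\Cycle$ or to a path query, and $\cert{q}$ is $\FO$-rewritable.
\item Under the key constraint, $q$ is equivalent to a conjunction of variable-disjoint cycle queries whose lengths are at least $2$ and do not divide one another, and $\cert{q}$ is not $\FO$-rewritable.
\end{itemize}
\end{theorem}

\begin{proof}
Theorems \ref{normal-thm}, \ref{fo-thm}, and \ref{nonfo-thm} show that one of the cases holds, and their conclusions exclude each other. In the first case, the rewriting can be evaluated in polynomial time. In the second case, apply Theorem \ref{walk-thm} to each cycle, since a conjunction holds in all repairs if and only if each conjunct does.
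\end{proof}

\end{document}
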